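# Robust Reconstruction with an Unknown Norm Bound: A Factor Below Two for All Linear Observations Forces an Equivalent Hilbert Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that linear observations of a function are known to lie in a convex set and leave at least one direction unobserved. Barton showed that in a Hilbert space the consistent function of minimum norm is minimax for every bound on the norm of the unknown. In other spaces it is within a factor of two of minimax. It is shown here that this factor cannot be improved without Hilbert structure. If, in an infinite-dimensional space, some method that does not use the norm bound is within a factor $\rho<2$ of minimax for all such observations, finite or infinite in number, then the error norm is within a factor $\rho/(2-\rho)$ of an inner-product norm. Renormings of $\ell_2$ are constructed to show that this estimate is sharp up to an absolute constant. For norms within a fixed, sufficiently large factor of the $\ell_1$ norm on $\mathbb R^N$, the best attainable factor is found to be $2-\Theta(1/\sqrt{N\log N})$.**

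## I. Introduction

This paper concerns the extent to which minimax robust reconstruction, introduced by Barton [1], can be carried beyond Hilbert spaces. Let $X$ be a real vector space with an *error norm* $\|\cdot\|$ and a *prior norm* $J$ that dominates a positive multiple of it. The main case is $J=\|\cdot\|$.

An unknown $f\in X$ is observed through a possibly infinite family $\Lambda$ of continuous linear functionals, and $\Lambda f$ is known only to lie in a convex set $\mathcal C$. As in [1], the observations are assumed not to determine $f$. Accordingly, we call a nonempty, $J$-closed, convex set $\mathcal A\subset X$ *admissible* if $\mathcal A+\mathbb Rn=\mathcal A$ for some $n\ne0$. Every admissible set has the form $\{f:\Lambda f\in\mathcal C\}$, with $\Lambda$ the family of functionals that vanish at $n$.

For $M>\inf_{\mathcal A}J$, the uncertainty set, the worst-case error of a reconstruction $g$, and the minimax error are

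$$
\mathcal U_M=\{f\in\mathcal A:J(f)\le M\},\qquad e(g,\mathcal U_M)=\sup_{f\in\mathcal U_M}\|f-g\|,\qquad r(\mathcal U_M)=\inf_{g\in X}e(g,\mathcal U_M).
$$

The bound $M$ is seldom known, so we ask for one $g$ that serves for all $M$. Put

$$
\operatorname{dev}(g,\mathcal A)=\sup_{M>\inf_{\mathcal A}J}\frac{e(g,\mathcal U_M)}{r(\mathcal U_M)},\qquad
\rho=\sup_{\mathcal A\text{ admissible}}\ \inf_{g\in X}\operatorname{dev}(g,\mathcal A). \tag{1}
$$

Thus $\rho$ is the best *deviation* from minimax optimality that a method can guarantee without using $M$. No linearity, continuity or computability is required of the method.

Theorem 1 of [1] is stated for point evaluations, but its proof applies to any linear observations. It says that $\rho=1$ when $J=\|\cdot\|$ is a Hilbert norm, and that the optimal $g$ is the minimum-norm element $\hat f$ of $\mathcal A$. For exact data this goes back to Golomb and Weinberger [2]. In any space, $\hat f$ lies in every $\mathcal U_M$ when it exists, so its deviation is at most two. This is the standard guarantee for spline algorithms [3], [4] and for recovery in Banach spaces [5]. The term "deviation" comes from [3]. For exact minimax solutions under other Hilbert models with noise, see [6].

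Several exact properties of Chebyshev centers and of midpoints of chords are known to characterize inner-product spaces [7]. Such results do not exclude a factor of, say, $1.9$ in a suitably renormed $L_p$. We show that every factor below two forces an equivalent inner product, and we determine the order of the equivalence constant. We know of no earlier result of this kind for the deviation.

Section II contains the theorems and their proofs. Section III treats the three noise models of [1], the role of the hypotheses, and related work on second derivatives of norms. Section IV concludes.

## II. Results

For a subspace $E\subset X$, let $d(E)$ be the least $d\in[1,\infty]$ for which some inner-product norm satisfies $|f|\le\|f\|\le d|f|$ on $E$. This is the Banach–Mazur distance from the completion of $E$ to a Hilbert space.

*Theorem 1.* If $\rho<2$, then $d(E)\le\rho/(2-\rho)$ for every proper finite-dimensional subspace $E$ of $X$. Hence, if $X$ is infinite-dimensional, then for every prior norm

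$$
\rho\ \ge\ 2-\frac{2}{d(X)+1}. \tag{2}
$$

In particular, $\rho=2$ for $\ell_p$, $L_p[0,1]$ and $W^{k,p}[0,1]$ when $1<p<\infty$ and $p\ne2$, whichever equivalent norms are used for the prior and the error. The order of (2) is correct even when a single norm plays both roles, as in [1].

*Theorem 2.* There is an absolute constant $c>0$ with the following property. For every $d\ge1$, the space $X=\ell_2$ has an equivalent norm with $d(X)\ge d$ such that, for $J=\|\cdot\|$, the minimum-norm element of every admissible set has deviation at most $2-c/d$.

For norms close to the $\ell_1$ norm on $\mathbb R^N$, Theorem 1 gives $2-\rho=O(N^{-1/2})$. The exact order is smaller.

*Theorem 3.* Let $A\ge60$ and $N\ge3$. Let $\rho_{N,A}$ be the infimum of $\rho$ over all norms $J=\|\cdot\|$ on $\mathbb R^N$ with $\|f\|_1/A\le\|f\|\le\|f\|_1$. Then

$$
\frac{c}{\sqrt{N\ln N}}\ \le\ 2-\rho_{N,A}\ \le\ \frac{C_A}{\sqrt{N\ln N}},
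$$

where $c>0$ is absolute and $C_A$ depends only on $A$.

### A. The Lower Bound

A *strip* is a set $x+[0,1]w+\mathbb Rn$ with $n\ne0$. We allow $w=0$, so lines are strips. A strip describes data in which one direction is unobserved, at most one observation is known only to lie in an interval, and the others are exact. The lower bounds use only strips. In Lemmas 1–4 we assume the following.

(H) There is $\theta\in(1,2)$ such that every strip has a reconstruction of deviation at most $\theta$.

We write $\kappa=\theta/(2-\theta)$. The first three lemmas show that (H) forces $J$ to be regular. The fourth gives the quantitative estimate.

*Lemma 1.* The norm $J$ is strictly convex, and the minimizer of $J$ on any strip has deviation at most $\theta$.

*Proof.* Let $g$ be given by (H), and let $\mathcal U_0$ be the set of minimizers of $J$ on the strip. The compact sets $\mathcal U_M$ decrease to $\mathcal U_0$, so

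$$
e(g,\mathcal U_0)\le\theta\operatorname{diam}\mathcal U_0. \tag{3}
$$

If $J$ is strictly convex, then $\mathcal U_0$ is a point, and (3) shows that $g$ is that point.

Suppose that the unit sphere of $J$ contains a segment, and let $B$ be the unit ball of $J$ in the plane spanned by it. Some functional $\phi$ attains its maximum over $B$ exactly on a segment $[p,q]$ with $p\ne q$. Choose a functional $\psi$ with $\psi(p)>\psi(q)$. Let $L_j$ be the line on which $\phi+\psi/j$ equals its maximum over $B$.

The minimizers of $J$ on $L_j$ form the set $L_j\cap B$. Any limit point of these sets lies in $[p,q]$ and satisfies $\psi\ge\psi(p)$, so the sets converge to $\{p\}$. By (3), the reconstructions $g_j$ for $L_j$ converge to $p$.

Choose $q_j\in L_j$ with $q_j\to q$, and put $M_j=J(q_j)+1/j$. All limit points of the segments $L_j\cap M_jB$ lie in $[p,q]$, so their minimax errors are at most $\|p-q\|/2+o(1)$. The error of $g_j$ is at least $\|q_j-g_j\|=\|p-q\|+o(1)$. This contradicts $\theta<2$. ∎

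*Lemma 2.* Let $W\subset X$ be finite-dimensional, let $0\ne x\in W$, and let $\phi$ be a subgradient of $J|_W$ at $x$. If $v,w\in\ker\phi$ and $2\kappa(1+\kappa)\|v\|\le\|w\|$, then

$$
J(x+v)\le J(x+w). \tag{4}
$$

Moreover, $J$ is continuously differentiable on $W\setminus\{0\}$.

*Proof.* We may assume $w\ne0$. Put $M=J(x+w)>J(x)$ and

$$
S=\{\xi\in\ker\phi:J(x+\xi)\le M\}.
$$

This is a convex body in $\ker\phi$ with $0$ in its interior. The point $x$ minimizes $J$ on every strip that contains $x$ and lies in $x+\ker\phi$.

If $0$ divides a chord of $S$ into lengths $a$ and $b$, then Lemma 1 gives $a\le\theta(a+b)/2$, that is, $a\le\kappa b$. Hence $-S\subset\kappa S$.

Now take $n\in\partial S$ and the strip $x+[0,1]w+\mathbb Rn$. If $sw+tn\in S$ with $0\le s\le1$, then $|t|n\in S-S\subset(1+\kappa)S$, so $|t|\le1+\kappa$. Comparing $x$ with the reconstruction $x+w/2$, we obtain

$$
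\|w\|\le\theta\big(\|w\|/2+(1+\kappa)\|n\|\big).
$$

Thus $\|w\|\le2\kappa(1+\kappa)\|n\|$ for every $n\in\partial S$, which proves (4).

For differentiability, fix $v\in W$ and choose $\phi$ so that $\phi(v)$ equals the one-sided derivative $J'(x;v)$. The vector $n=v-\phi(v)x/J(x)$ lies in $\ker\phi$ and has $J'(x;n)=0$. By (4), $J'(x;-n)=0$ also, and hence $J'(x;-v)=-J'(x;v)$. So the convex function $J|_W$ is differentiable, and therefore continuously differentiable, away from $0$. ∎

For the next two lemmas, fix a subspace $E$ of finite dimension $m\ge2$ and a vector $x_0\notin E$. Put

$$
u(y)=J(x_0+y),\qquad y\in E.
$$

This function is Lipschitz and strictly convex. Given $y$, let $x=x_0+y$, and let $\phi$ be the derivative at $x$ of $J$ restricted to $E+\mathbb Rx_0$. For $v\in E$, define

$$
P_yv=v-\frac{\phi(v)}{J(x)}\,x,\qquad t(v)=1+\frac{\phi(v)}{J(x)}.
$$

Then $P_y$ is an isomorphism from $E$ onto $\ker\phi$. Both it and its inverse are bounded uniformly for $y$ in a bounded set. When $t(v)>0$, homogeneity gives

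$$
u(y+v)-u(y)-\phi(v)=t(v)\Big[J\Big(x+\frac{P_yv}{t(v)}\Big)-J(x)\Big]. \tag{5}
$$

*Lemma 3.* The function $u$ belongs to the Sobolev space $W^{2,m}_{\rm loc}(E)$. At almost every point its Hessian is either zero or positive definite.

*Proof.* Fix a Euclidean norm $|\cdot|$ on $E$ and a ball $\Omega\subset E$. For small $v$ we have $1/2\le t(v)\le2$. By (4) and (5), there are $c,\delta\in(0,1)$ such that, whenever $y\in\Omega$, $|w|\le\delta$ and $|v|\le c|w|$, the value of (5) at $v$ is at most four times its value at $w$. Adding the same inequality for $-v$ and $-w$ gives

$$
u(y+v)+u(y-v)-2u(y)\le4\big[u(y+w)+u(y-w)-2u(y)\big].
$$

This inequality is linear in $u$, so it holds for the mollifications $u_\varepsilon$ on a smaller ball $\Omega'$. The largest eigenvalue of $\nabla^2u_\varepsilon$ is therefore at most $4/c^2$ times the smallest. Since $\nabla u_\varepsilon$ is injective,

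$$
\int_{\Omega'}\|\nabla^2u_\varepsilon\|_{\rm op}^m\le(4/c^2)^m\int_{\Omega'}\det\nabla^2u_\varepsilon=(4/c^2)^m\operatorname{vol}\big(\nabla u_\varepsilon(\Omega')\big).
$$

The right side is bounded independently of $\varepsilon$ because $u$ is Lipschitz. As $m>1$, weak compactness gives $u\in W^{2,m}(\Omega')$. Then $\nabla^2u_\varepsilon\to\nabla^2u$ almost everywhere, and the eigenvalue inequality passes to the limit. ∎

*Lemma 4.* For almost every $y$, the quadratic form $Q=\nabla^2u(y)$ satisfies

$$
Q(v)\,\|P_yw\|^2\le\kappa^2\,Q(w)\,\|P_yv\|^2\qquad\text{for all }v,w\in E. \tag{6}
$$

*Proof.* By Alexandrov's theorem [8, Sec. 6.4], a convex function has a second-order Taylor expansion almost everywhere, with Hessian equal to the density of the absolutely continuous part of its distributional Hessian. Fix such a point. Since (6) is trivial for $Q=0$, Lemma 3 lets us assume that $Q$ is positive definite. By (5),

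$$
J(x+\xi)=J(x)+\tfrac12Q(P_y^{-1}\xi)+o(\|\xi\|^2),\qquad\xi\in\ker\phi. \tag{7}
$$

Let $|\xi|$ be the multiple of $Q(P_y^{-1}\xi)^{1/2}$ for which $\min_{|\xi|=1}\|\xi\|=1$, and put $k=\max_{|\xi|=1}\|\xi\|$. We must show that $k\le\kappa$, and we may assume $k>1$.

Let the minimum be attained at $n$ and the maximum at $z$. In their span choose $w$ with $|w|=1$, orthogonal to $n$ and having positive inner product with $z$. Then $z$ belongs to the half-disc

$$
\mathcal D=\{an+bw:a^2+b^2\le1,\ b\ge0\}.
$$

Consider the strip $x+[0,1]w+\mathbb Rn$. By (7), suitable dilates of $\mathcal U_M-x$ converge to $\mathcal D$ in the Hausdorff metric as $M\downarrow J(x)$. Lemma 1 therefore gives $k\le\theta\,r(\mathcal D)$. It suffices to prove that

$$
r(\mathcal D)\le(k+1)/2. \tag{8}
$$

Put $\sigma=\sqrt{k^2-1}$ and $\tau=(k-1)/(2\sigma)$, and note that $\tau\le\sigma$. Let $\psi$ be a functional of norm one with respect to $\|\cdot\|$. Then $\alpha=|\psi(n)|\le1$ and $|\psi(w)|\le\beta$, where $\beta=\sqrt{k^2-\alpha^2}$ satisfies $\sigma\le\beta\le\sigma+(1-\alpha)/\sigma$. For $an+bw\in\mathcal D$,

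$$
\psi(an+bw-\tau w)\le\alpha|a|+\beta|b-\tau|.
$$

If $b\ge\tau$, the right side is at most $k-\tau\beta\le k-\tau\sigma$. If $b<\tau$, it is at most $\alpha+\tau\beta\le1+\tau\sigma$. Both bounds equal $(k+1)/2$, so the center $\tau w$ gives (8). ∎

*Proof of Theorem 1.* Hypothesis (H) holds for every $\theta\in(\rho,2)$. Let $E$ be a proper subspace of finite dimension at least two, smaller dimensions being trivial. Choose $x_0\notin E$ that minimizes $J$ on $x_0+E$. By Lemma 2, $\nabla u$ is continuous and $\nabla u(0)=0$. Hence $P_y$ tends to the inclusion of $E$ as $y\to0$.

The function $u$ is not affine near $0$, and by Lemma 3 its Hessian has no singular part. So there are points $y$ arbitrarily near $0$ at which $Q$ is positive definite and (6) holds. At these points $v\mapsto\|P_yv\|$ is within a factor $\kappa$ of a Euclidean norm. Letting $y\to0$ and then $\theta\downarrow\rho$ gives $d(E)\le\rho/(2-\rho)$.

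If $X$ is infinite-dimensional, choose an optimal inner-product norm on each finite-dimensional subspace. Take their pointwise limit along an ultrafilter that refines the inclusion order. The limit satisfies the parallelogram law and shows that $d(X)\le\rho/(2-\rho)$. This is (2), which is trivial when $\rho\ge2$. ∎

### B. Norms with Small Deviation

One construction serves for Theorems 2 and 3. Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Fix an integer $K\ge3$, and put $\lambda=\ln K$, $h=\sqrt{K/\lambda}$, and

$$
\omega(s)=\frac1{(1+s)^{5/4}}+\frac1{h(1+s/h)^{5/4}}+\frac1{\lambda(1+s)(1+s/K)},\qquad s\ge0.
$$

The function $\omega$ is decreasing, and $(1+s)^2\omega(s)$ is increasing. Also $\omega\le3$ and $\int_0^\infty\omega\le10$.

Define an even convex function $\varphi$ by $\varphi''(s)=\omega(|s|)$ and $\varphi(0)=\varphi'(0)=0$. Then

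$$
\tfrac15\min(s^2,|s|)\le\varphi(s)\le\min(\tfrac32s^2,10|s|). \tag{9}
$$

Write $\langle a\rangle=1+|a|$ and $b(a,v)=\varphi(a+v)-\varphi(a)-\varphi'(a)v$. The integral form of Taylor's remainder and the properties of $\omega$ give

$$
\tfrac12v^2\omega(|a|+|v|)\le b(a,v)\le\min(\tfrac32v^2,20|v|), \tag{10}
$$

$$
b(a,v)\le2v^2\omega(|a|)\quad\text{if }|v|\le\langle a\rangle/2, \tag{11}
$$

$$
b(a,v)\ge\tfrac18|v|\min(|v|,\langle a\rangle)\,\omega(|a|). \tag{12}
$$

Let $X$ be $\mathbb R^K$ or $\ell_2$, and write $\mathsf Sf=K^{-1}\sum_if_i$. Scalar functions act on vectors coordinatewise. Let $G:X\to\ell_4$ be a linear map satisfying

$$
\|Gf\|_4\le\min\big\{(\lambda\,\mathsf Sf^2)^{1/2},\ \mathsf S|f|\big\}. \tag{13}
$$

Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le1\}$, where

$$
\Phi(f)=\mathsf S\varphi(f)+\|Gf\|_4^4.
$$

This norm is equivalent to the Euclidean norm, strictly convex, and differentiable away from $0$. By (9) and (13),

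$$
\|Gf\|_4\le\|f\|\le\min\big\{2(\lambda\,\mathsf Sf^2)^{1/2},\ 20\,\mathsf S|f|\big\}. \tag{14}
$$

*Lemma 5.* If $\|a\|,\|v\|\le2$, then $\|v\|^2\le C\lambda\,\mathsf S\big[v^2\omega(|a|+|v|)\big]$.

*Proof.* Put $s=|a|+|v|$ and $I=\{i:s_i>1\}$. Outside $I$ we have $\omega(s_i)\ge c$, so the first upper bound in (14) controls the part of $v$ outside $I$.

By (9), $\mathsf S[s\mathbf 1_I]\le C$. In particular $s_i\le CK$, so the third term of $\omega$ gives $\omega(s_i)\ge c/(\lambda s_i)$ on $I$. By the Cauchy–Schwarz inequality,

$$
\big(\mathsf S[|v|\mathbf 1_I]\big)^2\le\mathsf S[s\mathbf 1_I]\ \mathsf S[v^2s^{-1}\mathbf 1_I]\le C\lambda\,\mathsf S[v^2\omega(s)].
$$

The second upper bound in (14) now controls the part on $I$. ∎

*Lemma 6.* Let $a,z,n\in\mathbb R$ and $t>0$, and put $H=(|z|+|n|)/t$. If $(n/t)^2\omega(H)\le h$, then

$$
b(a,2n)\le\tfrac12b(a,z/2)+Chn^2\omega(H). \tag{15}
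$$

*Proof.* Put $q=1+H/h$. The second term of $\omega$ gives $h\omega(H)\ge q^{-5/4}$. Let $L$ be a large absolute constant. If $q\le L$, then (15) follows from $b(a,2n)\le6n^2$.

Suppose that $q>L$ and $n\ne0$. The hypothesis gives $|n|/t\le hq^{5/8}$, and hence $|z|/t\ge h(q-1-q^{5/8})\ge hq/2$. For $L$ large enough,

$$
\eta:=|n|/|z|\le2q^{-3/8}\le1/256.
$$

If $|n|\le\langle a\rangle/4$, then (11) and (12) give

$$
b(a,2n)\le8n^2\omega(|a|),\qquad b(a,z/2)\ge\tfrac1{16}|z||n|\,\omega(|a|).
$$

Thus $b(a,2n)\le128\eta\,b(a,z/2)$, and (15) holds.

If $|n|>\langle a\rangle/4$, then $|z|/2\ge\langle a\rangle$. By (10), (12) and the first term of $\omega$,

$$
b(a,2n)\le40|n|,\qquad b(a,z/2)\ge\tfrac1{16}|z|\langle a\rangle^{-1/4}\ge\tfrac1{16}|z|(4|n|)^{-1/4}.
$$

So either $b(a,2n)\le\frac12b(a,z/2)$, or

$$
|n|^{-1}\le C\eta^4\le Cq^{-3/2}\le Ch\omega(H).
$$

In the latter case $40|n|\le Chn^2\omega(H)$. ∎

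*Lemma 7.* There is an absolute constant $c_0>0$ such that, for $J=\|\cdot\|$, the minimum-norm element of every admissible set has deviation at most $2-\gamma$, where $\gamma=c_0/\sqrt{K\lambda}$.

*Proof.* The constants $c,C$ below do not depend on $c_0\le1/30$. By scaling, let $M=1$. Let $x$ be the minimum-norm element, and put $\varepsilon=1-\|x\|>0$.

The admissible set contains a line through $x$, which meets the unit ball in a chord. Let $x+n$ be the endpoint nearer to $x$. Then $x\pm n\in\mathcal U_1$, $\|x+n\|=1$, and $\varepsilon\le\|n\|\le1$.

Let $x+z\in\mathcal U_1$ with $t=\|z\|\in(0,2]$. We claim that

$$
\max_\pm\|z\pm n\|>(1+\gamma)t. \tag{16}
$$

The left side is at most $2r(\mathcal U_1)$. Hence (16) bounds the deviation by $2/(1+\gamma)\le2-\gamma$.

Suppose that (16) fails. Put $\bar z=z/t$, $\bar n=n/t$ and $H=|\bar z|+|\bar n|$. Since $\omega$ is decreasing, $\Phi(sf)\le s^4\Phi(f)$ for $s\ge1$. Therefore $\Phi(\bar z\pm\bar n)\le1+15\gamma$, while $\Phi(\bar z)=1$. Taking the second difference and using (10), we obtain

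$$
\mathsf S[\bar n^2\omega(H)]+2\|G\bar n\|_4^4\le30\gamma. \tag{17}
$$

As $\|\bar n\|\le1+\gamma$, Lemma 5 gives $\varepsilon\le2\|\bar n\|\le C\sqrt{\gamma\lambda}\le C\sqrt{c_0}$. In particular, $x\ne0$ when $c_0$ is small.

Let $\bar x=x/\|x\|$ and $\phi=\Phi'(\bar x)$, and define the convex function

$$
D(v)=\Phi(\bar x+v)-1-\phi(v)=\mathsf S\,b(\bar x,v)+D_4(v).
$$

Here $D_4$ is the contribution of the quartic term. Hölder's inequality gives $0\le D_4(v)\le C\|Gv\|_4^2$ for $\|v\|\le2$.

By convexity, $\sigma:=\phi(\bar x)\ge1$. The derivative of the norm at $x$ is $\phi/\sigma$, so minimality of $x$ gives $\phi(z)\ge0$ and $\phi(n)=0$. Since $x=\bar x-\varepsilon\bar x$, it follows that

$$
D(z-\varepsilon\bar x)\le\varepsilon\sigma=D(n-\varepsilon\bar x).
$$

By (11) and the bound $a^2\omega(|a|)\le2\varphi(a)$, we have $D(s\bar x)\le Cs^2$ for $|s|\le1/2$. For small $c_0$, both $D(\varepsilon\bar x)$ and $D(-2\varepsilon\bar x)$ are therefore at most $\varepsilon$. Now $z/2$ is the midpoint of $z-\varepsilon\bar x$ and $\varepsilon\bar x$, while $n-\varepsilon\bar x$ is the midpoint of $2n$ and $-2\varepsilon\bar x$. Convexity yields

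$$
D(z/2)\le\varepsilon\sigma\le D(2n). \tag{18}
$$

By (17), every coordinate satisfies $\bar n_i^2\omega(H_i)\le30\gamma K=30c_0h\le h$. We may therefore sum (15) over the coordinates, with $a=\bar x_i$. Using (17) again gives

$$
D(2n)\le\tfrac12D(z/2)+Ct^2\big(h\gamma+\sqrt\gamma\big).
$$

Here $h\gamma=c_0/\lambda$ and $\sqrt\gamma\le C\sqrt{c_0}/\lambda$. Together with (18), this gives $D(z/2)\le C\sqrt{c_0}\,t^2/\lambda$. On the other hand, (10) and Lemma 5 give $D(z/2)\ge ct^2/\lambda$. These bounds are incompatible for small $c_0$, which proves (16). ∎

*Proof of Theorem 2.* Let $B\ge(K\lambda)^2$ be a power of two. Let $\mathbf W$ be the block-diagonal orthogonal operator on $\ell_2$ whose blocks are Walsh matrices of order $B$, with entries $\pm B^{-1/2}$. Then

$$
\|\mathbf Wf\|_4\le\|f\|_2,\qquad\|\mathbf Wf\|_4\le B^{-1/4}\|f\|_1.
$$

Hence $G=\sqrt{\lambda/K}\,\mathbf W$ satisfies (13).

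By (14), the standard basis vectors satisfy $\|e_i\|\le20/K$ and $\|\mathbf W^Te_i\|\ge\sqrt{\lambda/K}$. For any inner-product norm, invariance of the trace gives

$$
\sum_{i\le B}|e_i|^2=\sum_{i\le B}|\mathbf W^Te_i|^2.
$$

Consequently $d(X)\ge\sqrt{K\lambda}/20$. Choose the least $K\ge3$ for which this is at least $d$. Then $\sqrt{K\lambda}\le Cd$, and Lemma 7 completes the proof. ∎

*Proof of Theorem 3.* For the left inequality take $K=N$, $X=\mathbb R^N$ and $G=0$. By (9), $\mathsf S|f|/6\le\|f\|\le10\,\mathsf S|f|$. Multiplying the norm by a constant does not change $\rho$, so Lemma 7 applies.

For the right inequality, consider any norm in the stated class for which (H) holds. It suffices to show that $\kappa^2\ge c_AN\ln N$, because $2-\theta\le2/\kappa$. We may assume $N\ge5$. Let $m$ be the largest power of two with $2m<N$, and put $L=10A$. Apply Lemmas 3 and 4 with $x_0=e_N$ and $E=\operatorname{span}(e_1,\dots,e_{2m})$.

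For $\|y\|_1\le L+2$ and $v\in E$,

$$
\|v\|_1/(L+4)\le\|P_yv\|_1\le(1+A)\|v\|_1.
$$

The lower bound holds because $P_yv=v-s(e_N+y)$ has last coordinate $-s$. By (6), for almost every such $y$,

$$
\nabla^2u(y)[v]\le\Gamma\,\nabla^2u(y)[w]\qquad\text{whenever }\|v\|_1=\|w\|_1=1, \tag{19}
$$

where $\Gamma=C_A\kappa^2$. Let $\tilde u$ be a mollification of $u$ by a kernel supported in the $\ell_1$ unit ball. It is smooth, convex and $1$-Lipschitz in $\ell_1$, and $|\tilde u-u|\le1$. By Lemma 3 it satisfies (19) for all $\|y\|_1\le L+1$.

Write $y=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$. Let $\xi$ be uniform on $[-a,a]^m$, where $a=L/m$, and fix $\zeta$ with $\|\zeta\|_1\le1$. Then $\mathbb E\,\tilde u(\xi,\zeta)\ge L/(2A)-1=4$ and $\tilde u(0,\zeta)\le3$. Convexity and integration by parts give

$$
1\le\sum_{i\le m}\mathbb E\big[\xi_i\,\partial_i\tilde u(\xi,\zeta)\big]=\sum_{i\le m}\mathbb E\Big[\frac{a^2-\xi_i^2}2\,\partial_i^2\tilde u(\xi,\zeta)\Big].
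$$

Hence $\mathbb E\,\partial_i^2\tilde u(\xi,\zeta)\ge2m/L^2$ for some $i$. By (19), the function $F(\zeta)=\mathbb E\,\tilde u(\xi,\zeta)$ satisfies

$$
\nabla^2F(\zeta)[w]\ge\frac{2m}{\Gamma L^2}\|w\|_1^2\qquad\text{for }\|\zeta\|_1\le1.
$$

We finish with the classical dyadic tree in $\ell_1$ (see [9] for such arguments). The uniform probability vector on a dyadic block of coordinates is the midpoint of the uniform vectors on its two halves, and each is at $\ell_1$ distance one from it. Passing to one of the halves therefore increases $F$ by at least $m/(\Gamma L^2)$. This can be done $\log_2m$ times, while $F$ varies by at most $2$ on the unit ball. Thus $\Gamma\ge m\log_2m/(2L^2)$, as required. ∎

## III. Discussion

Three noise models are singled out in [1], namely $\|\Lambda f-\mathbf y\|_p\le\Delta$ for $p=1,2,\infty$. In finite dimensions, Theorems 1 and 3 remain true if the supremum in (1) is restricted to any one of these models, with the functionals and the data still arbitrary.

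To see this, let $\dim X=N$, and consider a strip $x+[0,1]w+\mathbb Rn$ with $w,n$ independent. Choose a basis $\ell_1,\dots,\ell_{N-1}$ of the functionals vanishing at $n$, with $\ell_1(w)=2$ and $\ell_i(w)=0$ for $i>1$. The sets

$$
\mathcal A_j=\big\{f:\|(\ell_1,j\ell_2,\dots,j\ell_{N-1})(f-x-w/2)\|_p\le1\big\}
$$

decrease to the strip. For a line, multiply all the functionals by $j$. For each $M$ above the minimum of $J$ on the strip, the uncertainty sets converge in the Hausdorff metric. Reconstructions of deviation at most $\theta$ for the sets $\mathcal A_j$ are therefore bounded, and any limit point has deviation at most $\theta$ for the strip. So (H) holds. If $X$ is regarded as the space of linear functions on $\mathbb R^N$, all of these observations are point evaluations.

### A. Scope and Connections with Other Work

The lower bounds concern methods that do not know $M$. When $M$ is known, a Chebyshev center of $\mathcal U_M$ is minimax by definition.

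In infinite dimensions, Theorem 1 needs infinite families of observations, which [1] also permits. For example, take $J=\|\cdot\|$ on $\ell_4$ and finitely many observations, and put $\delta^4=M^4-\|\hat f\|^4$. The inequality $(a+v)^4\ge a^4+4a^3v+v^4/3$ gives $e(\hat f,\mathcal U_M)\le3^{1/4}\delta$. There are unobserved unit vectors whose supports move to infinity, so $r(\mathcal U_M)\ge\delta$. The deviation for such data is at most $3^{1/4}$.

Closeness to a Hilbert norm is necessary for $\rho<2$, but it is not sufficient. In three-dimensional $\ell_p$ with $1<p<\infty$, the norm grows from $(1,1,0)$ like $t^2$ in the direction $(1,-1,0)$ and like $|t|^p$ in the direction $(0,0,1)$. For $p\ne2$ this violates (4), so $\rho=2$ however near $p$ is to $2$.

Isomorphic characterizations of Hilbert space are known through type and cotype [10], and through smoothness of both a space and its dual [11]. The idea of obtaining an inner product from a second derivative is familiar from the latter line of work. Theorem 1 assumes no smoothness and no modulus of convexity. Property (4) is an analogue for norms of the "round sections" of convex potentials of quasiconformal mappings [12], and the determinant estimate in Lemma 3 is a standard device of that theory.

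## IV. Conclusion

We have shown that the minimax theorem of [1] has a quantitative converse. Over all convex models and linear observations that leave a direction unobserved, a guarantee $\rho<2$ that does not use the norm bound places an infinite-dimensional space within distance $\rho/(2-\rho)$ of a Hilbert space. This distance is attained up to an absolute constant. Near the $\ell_1$ norm, the best possible gain over the factor two has order $1/\sqrt{N\log N}$.

We have not determined the best constant in (2). It would also be of interest to characterize the infinite-dimensional spaces in which a factor below two is possible when only finitely many observations are allowed.

## References

[1] R. J. Barton, "Minimax robust function reconstruction in reproducing kernel Hilbert spaces," arXiv:0707.0082, 2007.

[2] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. Univ. of Wisconsin Press, 1959.

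[3] J. F. Traub and H. Woźniakowski, *A General Theory of Optimal Algorithms*. Academic Press, 1980.

[4] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

[5] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Data assimilation and sampling in Banach spaces," *Calcolo*, vol. 54, 2017.

[6] S. Foucart and C. Liao, "S-procedure relaxation: A case of exactness involving Chebyshev centers," arXiv:2310.09677, 2023.

[7] D. Amir, *Characterizations of Inner Product Spaces*. Birkhäuser, 1986.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[9] G. Pisier, *Martingales in Banach Spaces*. Cambridge Univ. Press, 2016.

[10] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients," *Studia Math.*, vol. 44, 1972.

[11] M. Fabian, J. H. M. Whitfield, and V. Zizler, "Norms with locally Lipschitzian derivatives," *Israel J. Math.*, vol. 44, 1983.

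[12] L. V. Kovalev and D. Maldonado, "Mappings with convex potentials and the quasiconformal Jacobian problem," *Illinois J. Math.*, vol. 49, 2005.
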